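\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\match}{\mathsf{Match}}
\newcommand{\UM}{\mathsf{UM}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\FOA}{\mathsf{FOA}}
\newcommand{\FOB}{\mathsf{FOB}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\pr}{\mathsf{price}}
\newcommand{\q}{\mathsf{qty}}
\newcommand{\Q}{\mathsf{Qty}}
\newcommand{\vol}{\mathsf{Vol}}

\title{Double Auctions: Correctness from One Counting Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Raja, Sarswat, and Singh verified two algorithms for double auctions in
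which orders have arbitrary positive integer quantities and are ranked by price
and then by distinct timestamps. One returns a fair matching of largest volume
at a single price, and the other a fair matching of largest volume with no such
restriction. Their optimality proofs repeatedly rebuild a competing matching
until it agrees with the algorithm. We give a short proof of the same
statements, for the same algorithms, in which the competing matching is never
changed. It rests on one inequality: if $k$ units are traded, then the $j$th
lowest transaction price lies between the $j$th lowest ask and the $(k+1-j)$th
highest bid, all counted by units. The inequality also proves the correctness
of their procedure for making a matching fair. The proofs given here have not
been machine-checked.
\end{abstract}

\section{Introduction}

An exchange that runs a double auction must decide who trades, how much, and at
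what price. Its rules ask that no limit price be violated, that better offers
be served first, and that as much as possible be traded. Garg, Raja, Sarswat,
and Singh~\cite{GRSS24} proved in Coq that two greedy algorithms, $\UM$ and
$\MM$, obey such rules, and used the first to audit the trades of a stock
exchange.

The algorithms take a few lines each, but the argument for them is much longer.
In this paper we show that it can be replaced by one application of the
pigeonhole principle, followed by a paragraph or two for each algorithm. We
recall the setting before stating the results.

\subsection{Overview of Double Auctions}

Buyers submit \emph{bids} and sellers submit \emph{asks}, each with a quantity
and a limit price. A \emph{matching} is a list of transactions that respects
these quantities and limits, and its \emph{volume} is the number of units
traded. It is \emph{fair} if an order trades only when all better orders on its
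side are filled, and \emph{uniform} if it uses a single price. There are two
objectives.
\begin{enumerate}
\item \textbf{Optimal-uniform matching}: largest volume among uniform matchings.
\item \textbf{Maximum matching}: largest volume among all matchings.
\end{enumerate}
They can conflict. With unit bids at $10$ and $6$ and unit asks at $4$ and $8$,
two units can be traded, but only one at a single price.

\subsection{Our Contributions}

The main result of~\cite{GRSS24} is the correctness of $\UM$ and $\MM$
(Theorems~3 and~4 there, Theorems~\ref{thm:UM} and~\ref{thm:MM} here). Our
contribution is a simpler proof. The theorems and algorithms are theirs, and we
use none of their lemmas. Throughout, $(B,A)$ is an \emph{admissible
order-domain}: finite lists of bids and asks with positive integer quantities,
distinct ids, and distinct timestamps.

\begin{itemize}
\item \textbf{Combinatorial result.} Write down the limit price of each order
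once for every unit of its quantity. Let $\beta_1\ge\dots\ge\beta_m$ be the
numbers so obtained from $B$, and $\alpha_1\le\dots\le\alpha_n$ those from $A$.

\begin{restatable}[Rank Inequality]{lemma}{rankLemma}\label{lem:rank}
Let $M$ be a matching of volume $k$ over an admissible order-domain $(B,A)$,
and let $p_1\le\dots\le p_k$ be the prices at which its $k$ units are traded.
Then $k\le\min\{m,n\}$ and
\[
  \alpha_j\;\le\;p_j\;\le\;\beta_{k+1-j}\qquad(1\le j\le k).
\]
\end{restatable}

\item \textbf{Fairness.} By the lemma, the $j$th cheapest unit of a matching
can be supplied by the $j$th best ask unit, and symmetrically for bids. The
$\Fair$ procedure does just this.

\begin{restatable}[Correctness of $\Fair$]{theorem}{fairThm}\label{thm:Fair}
For every matching $M$ over an admissible order-domain $(B,A)$, the output of
$\Fair(M,B,A)$ is a fair matching over $(B,A)$ of volume $\vol(M)$.
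\end{restatable}

\item \textbf{Uniform matching.} If all $p_j$ are equal, the lemma gives
$\alpha_k\le\beta_k$, which is the condition for $\UM$ to trade a $k$th unit.

\begin{restatable}[Correctness of $\UM$]{theorem}{umThm}\label{thm:UM}
For every admissible order-domain $(B,A)$, the output of $\UM(B,A)$ is a fair
and optimal-uniform matching over $(B,A)$.
\end{restatable}

\item \textbf{Maximum matching.} The inequalities $\alpha_j\le\beta_{k+1-j}$
prevent $\MM$ from discarding more than $n-k$ ask units.

\begin{restatable}[Correctness of $\MM$]{theorem}{mmThm}\label{thm:MM}
For every admissible order-domain $(B,A)$, the output of $\MM(B,A)$ is a fair
and maximum matching over $(B,A)$.
\end{restatable}
\end{itemize}

For completeness we also derive the other results announced in~\cite{GRSS24},
namely the demand-supply inequality and the two uniqueness theorems. Their
proofs were already short, and the main result does not depend on them.

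\subsection{Related Work}

In~\cite{GRSS24}, as in its predecessor~\cite{NSS21}, optimality is proved by
exchange. Each algorithm has an induction (Lemmas~1 and~3 of~\cite{GRSS24})
whose step calls a separate surgery lemma (Lemmas~2 and~4). The surgery makes
the competing matching fair on one or both sides, and then reroutes it a unit
at a time until it contains the first transaction of the algorithm. The
fairness procedure needs a further induction with a strengthened hypothesis
(Theorem~7). Lemma~\ref{lem:rank} replaces both surgeries and all three of
these inductions. The only inductive reasoning left concerning optimality is
one loop invariant on two integers.

The closest work in spirit is that of Niu and Parsons~\cite{NP13}. For unit
orders without timestamps, they give a different maximum-volume algorithm. It
first computes the optimal volume $k$, as the minimum over prices of demand
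plus supply, and then pairs the $j$th lowest ask with the $(k+1-j)$th highest
bid. The pairing in Lemma~\ref{lem:rank} is thus theirs, and their Lemma~1 is a
closely related count. They obtain the upper bound through two exchange lemmas
(which~\cite{GRSS24} shows to be avoidable for this purpose), and attainment by
sliding a reflected supply curve against the demand curve. Our argument needs
neither the minimum formula nor its attainment, and it applies directly to
$\MM$, which does not know $k$ in advance.

Several other ingredients are known. Splitting an order into units is suggested
in~\cite{NP13,SS20}. Sarswat and Singh~\cite{SS20} verify the unit-quantity
algorithms, comparing sorted lists of prices to handle fairness. The
\emph{supply property} of~\cite{GRSS24} is the left half of
Lemma~\ref{lem:rank}, expressed by price thresholds; there it is carried
through the recursion of the fairness procedure. Garg and Sarswat~\cite{GS25}
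describe the pairs formed by $\UM$ through ranks of units (Lemma~4.3 of the
arXiv version), although the optimality argument they sketch is again a
surgery. The last index $\ell$ with $\alpha_\ell\le\beta_\ell$ is the classical
crossing point of supply and demand~\cite{McA92,WWW98}. Greedy maximum matching
in convex bipartite graphs, which include the graph of tradable units, goes
back to Glover~\cite{Glo67}, and our invariant is of the familiar ``greedy
stays ahead'' kind~\cite[Section~4.1]{KT06}. What we add is the observation
that a single count, placed around the transaction prices, settles all three
procedures of~\cite{GRSS24} as they stand.

\subsection*{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:rank} proves the
rank inequality. Section~\ref{sec:fair} treats $\Fair$, and
Section~\ref{sec:match} treats $\UM$ and $\MM$. The uniqueness theorems are in
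Section~\ref{sec:unique}.

\section{Preliminaries}\label{sec:prelim}

The model is that of~\cite{GRSS24}. We name an order directly where that paper
uses its id.

\subsection{Orders}

An \textbf{order} $\omega$ has an id, a timestamp, a quantity $\q(\omega)\ge1$,
and a limit price $\pr(\omega)$, all natural numbers. An \textbf{admissible
order-domain} $(B,A)$ consists of a finite list $B$ of bids and a finite list
$A$ of asks, in each of which the ids are distinct and the timestamps are
distinct. We fix one for the rest of the paper.

Of two bids, the one with the higher price is more \textbf{competitive}; of two
asks, the one with the lower price. Ties go to the earlier timestamp. This
defines a strict total order $\succ$ on each of $B$ and $A$.

\subsection{Transactions and Matchings}

A \textbf{transaction} $(b,a,q,p)$ consists of $b\in B$, $a\in A$, a quantity
$q\ge1$, and a price $p$, the last two being natural numbers. For a list $M$ of
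transactions, $\Q(M,\omega)$ is the total quantity of those involving $\omega$.
For a list $L$ of transactions or of orders, $\vol(L)$ is the total quantity of
its entries. We call $M$ a \textbf{matching} over $(B,A)$ if
\begin{enumerate}
\item[(M1)] $\pr(a)\le p\le\pr(b)$ for every $(b,a,q,p)$ in $M$, and
\item[(M2)] $\Q(M,\omega)\le\q(\omega)$ for every order $\omega$.
\end{enumerate}
The further validity conditions listed in~\cite{GRSS24}, $\pr(a)\le\pr(b)$ and
$q\le\min\{\q(b),\q(a)\}$, follow from these. As in their Coq development, $M$
is a list, so a transaction may be repeated.

\subsection{Classes of Matchings}

A list $M$ of transactions is \textbf{fair on bids} if, for all $b,b'\in B$,
\[
  b\succ b'\ \text{ and }\ \Q(M,b')>0\quad\Longrightarrow\quad\Q(M,b)=\q(b).
\]
\textbf{Fair on asks} is defined likewise, and \textbf{fair} means both. Note
that fairness on a side depends only on the numbers $\Q(M,\omega)$ for that
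side. A matching is \textbf{maximum} if no matching has larger volume. It is
\textbf{uniform} if its transactions all have one price, and
\textbf{optimal-uniform} if in addition no uniform matching has larger volume.

\subsection{Units}

The \textbf{unit list} $L^*$ of a list $L$ is obtained by replacing every entry
of quantity $q$ with $q$ consecutive copies, each standing for one unit. For a
list $M$ of transactions, $M^*$ has length $\vol(M)$, and an order $\omega$
occurs in it $\Q(M,\omega)$ times. Unit lists appear only in the analysis; the
algorithms never build them.

Sort $B$ and $A$ by decreasing competitiveness, and denote their unit lists by
\[
  b_1,\dots,b_m\qquad\text{and}\qquad a_1,\dots,a_n .
\]
Then $\beta_i=\pr(b_i)$ is nonincreasing in $i$, and $\alpha_j=\pr(a_j)$ is
nondecreasing in $j$.

\begin{observation}\label{obs:prefix}
If the bids of $M^*$ are $b_1,\dots,b_k$ for some $k\le m$, then $M$ satisfies
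\emph{(M2)} for all bids and is fair on bids. The same holds for asks.
\end{observation}

\begin{proof}
A bid $b$ occurs $\q(b)$ times in $b_1,\dots,b_m$, which gives (M2). If
$b\succ b'$, all copies of $b$ precede every copy of $b'$. So an initial
segment containing $b'$ contains all of them. The proof for asks is identical.
\end{proof}

\section{Rank Inequality}\label{sec:rank}

\rankLemma*

\begin{proof}
Arrange $M^*$ so that its prices are $p_1,\dots,p_k$. By (M1), the asks in its
first $j$ entries have limit prices at most $p_j$. By (M2), they account for
$j$ different units of $A$. Hence at least $j$ of the numbers
$\alpha_1\le\dots\le\alpha_n$ are at most $p_j$, so $j\le n$ and
$\alpha_j\le p_j$. In the same way, the last $k+1-j$ entries use $k+1-j$
different units of $B$ with limit prices at least $p_j$, so $k+1-j\le m$ and
$\beta_{k+1-j}\ge p_j$. For $k\ge1$, the cases $j=k$ and $j=1$ give $k\le n$
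and $k\le m$.
\end{proof}

The demand-supply inequality (\cite[Lemma~4]{NP13}, \cite[Theorem~1]{GRSS24})
follows. Let $B_{\ge p}$ be the bids priced at least $p$, and $A_{\le p}$ the
asks priced at most $p$.

\begin{corollary}
Every matching $M$ over $(B,A)$ and every price $p$ satisfy
$\vol(M)\le\vol(B_{\ge p})+\vol(A_{\le p})$.
\end{corollary}

\begin{proof}
For each $j\le k=\vol(M)$, either $\alpha_j\le p$ or
$\beta_{k+1-j}\ge\alpha_j>p$. The first happens for at most $\vol(A_{\le p})$
indices $j$, and the second for at most $\vol(B_{\ge p})$.
\end{proof}

\section{The $\Fair$ Algorithm}\label{sec:fair}

We write the tail-recursive procedures of~\cite{GRSS24} as loops, with outputs
listed in the order of creation. Each procedure works on its own copy of its
arguments. To \emph{consume} $q$ units of an entry is to lower its quantity by
$q$, deleting it from its list if nothing remains.

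\subsection{Fair on Asks}

\begin{algorithm}[H]
\caption{$\FOA(M,A)$}
\begin{algorithmic}
\State Sort $M$ by increasing price, breaking ties arbitrarily.
\State Sort $A$ by decreasing competitiveness.
\While{$M$ and $A$ are both nonempty}
  \State Let $(b,a',q',p)$ and $a$ be their first entries, and let
         $q=\min\{q',\q(a)\}$.
  \State Output $(b,a,q,p)$ and consume $q$ units of both entries.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:FOA}
If $M$ is a matching over $(B,A)$, then $\FOA(M,A)$ is a matching over $(B,A)$
that is fair on asks. It has the same volume as $M$, and every bid trades the
same quantity in both.
\end{lemma}

\begin{proof}
Let $k=\vol(M)$. A round of the loop removes the first $q$ entries from each of
the two unit lists and combines them entry by entry. Since $k\le n$ by
Lemma~\ref{lem:rank}, the overall effect is to replace the ask in the $j$th
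entry of the sorted list $M^*$ by $a_j$, for $j=1,\dots,k$. Bids, prices, and
volume are untouched. The new ask accepts the price, as $\alpha_j\le p_j$ by
Lemma~\ref{lem:rank}. Observation~\ref{obs:prefix} gives (M2) and fairness for
the asks.
\end{proof}

\subsection{Fair on Both Sides}

The mirror procedure $\FOB(M,B)$ sorts $M$ by decreasing price and $B$ by
decreasing competitiveness, and replaces bids in place of asks. One defines
$\Fair(M,B,A)=\FOA(\FOB(M,B),A)$.

\fairThm*

\begin{proof}
The procedure $\FOB$ puts $b_i$ into the unit transaction of price $p_{k+1-i}$,
for $i\le k=\vol(M)\le m$. Lemma~\ref{lem:rank} gives $p_{k+1-i}\le\beta_i$.
As above, the result is a matching of volume $k$ that is fair on bids. Now
apply Lemma~\ref{lem:FOA}.
\end{proof}

\section{Matching Algorithms}\label{sec:match}

Both algorithms call the following subroutine.

\begin{algorithm}[H]
\caption{$\match(B,A)$}
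\begin{algorithmic}
\While{$B$ and $A$ are both nonempty}
  \State Let $b$ and $a$ be their first entries.
  \If{$\pr(b)<\pr(a)$}
    \State Delete $a$.
  \Else
    \State Let $q=\min\{\q(b),\q(a)\}$.
    \State Output $(b,a,q,\pr(a))$ and consume $q$ units of both $b$ and $a$.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Its analogue on unit lists is the following \textbf{scan}. While both lists are
nonempty, with first entries $b$ and $a$, do one of two steps.
\begin{itemize}
\item \textbf{Skip}, if $\pr(b)<\pr(a)$: remove $a$.
\item \textbf{Trade}, otherwise: remove $b$ and $a$, and output
$(b,a,1,\pr(a))$.
\end{itemize}

\begin{lemma}\label{lem:scan}
However $B$ and $A$ are ordered, $\match(B,A)^*$ is the output of the scan of
$B^*$ and $A^*$.
\end{lemma}

\begin{proof}
A round of $\match$ that outputs quantity $q$ amounts to $q$ trades, since the
current unit lists begin with at least $q$ copies of $b$ and of $a$. A round
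that deletes an ask with $r$ units left amounts to $r$ skips, since $b$ stays
in front and the $r$ copies have the same price. A list is empty exactly when
its unit list is, so the two processes stop together.
\end{proof}

\subsection{Optimal-Uniform Matching Algorithm}

\begin{algorithm}[H]
\caption{$\UM(B,A)$}
\begin{algorithmic}
\State Sort both $B$ and $A$ by decreasing competitiveness.
\State $M\gets\match(B,A)$.
\State Give every transaction of $M$ the price of the last one created, and
       return $M$.
\end{algorithmic}
\end{algorithm}

\umThm*

\begin{proof}
Let $\ell$ be the largest index in $\{1,\dots,\min\{m,n\}\}$ with
$\alpha_\ell\le\beta_\ell$, or $0$ if there is none. Then
\begin{equation}\label{eq:cross}
  \alpha_i\le\alpha_\ell\le\beta_\ell\le\beta_i\qquad(1\le i\le\ell).
\end{equation}
So the scan of $b_1,\dots,b_m$ and $a_1,\dots,a_n$ begins by trading $b_i$ with
$a_i$ for $i=1,\dots,\ell$. After that, either a list is empty, or
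$\beta_{\ell+1}<\alpha_{\ell+1}\le\dots\le\alpha_n$ and only skips follow. By
Lemma~\ref{lem:scan}, the unit list of $\UM(B,A)$ consists of
$(b_i,a_i,1,\alpha_\ell)$ for $1\le i\le\ell$. By~\eqref{eq:cross} and
Observation~\ref{obs:prefix}, the output is a fair uniform matching of volume
$\ell$.

If a uniform matching has volume $k\ge1$, then Lemma~\ref{lem:rank} gives
$k\le\min\{m,n\}$ and $\alpha_k\le p_k=p_1\le\beta_k$. Hence $k\le\ell$.
\end{proof}

\subsection{Maximum Matching Algorithm}

\begin{algorithm}[H]
\caption{$\MM(B,A)$}
\begin{algorithmic}
\State Sort $B$ by decreasing and $A$ by increasing competitiveness.
\State $M\gets\match(B,A)$.
\State Return $\FOA(M,A)$.
\end{algorithmic}
\end{algorithm}

\mmThm*

\begin{proof}
By Lemma~\ref{lem:scan}, $M^*$ is the output of the scan of $b_1,\dots,b_m$ and
$a_n,\dots,a_1$. Every trade satisfies (M1), no ask unit is used twice, and the
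bids used form an initial segment of $b_1,\dots,b_m$. By
Observation~\ref{obs:prefix}, $M$ is a matching that is fair on bids. By
Lemma~\ref{lem:FOA}, $\FOA(M,A)$ is a fair matching of the same volume. It
remains to show that $\vol(M)\ge k$ whenever some matching has volume $k$.

At any point of the scan, let $s$ be the number of trades made and $j$ the
number of ask units left. If the scan has not stopped, it next compares
$b_{s+1}$ with $a_j$. We claim that always
\[
  s+j\ge k .
\]
Initially $s+j=n\ge k$ by Lemma~\ref{lem:rank}. A trade preserves $s+j$, and a
skip lowers it by one. But there is no skip when $s+j=k$, for then
Lemma~\ref{lem:rank} gives $\alpha_j\le\beta_{k+1-j}=\beta_{s+1}$. This proves
the claim. The scan stops with $j=0$ or with $s=m$. In the first case $s\ge k$
by the claim, and in the second by Lemma~\ref{lem:rank}. So
$\vol(M)=s\ge k$.
\end{proof}

\section{Uniqueness Theorems}\label{sec:unique}

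The checkers of~\cite{GRSS24} compare, order by order, the quantities traded by
an exchange with those traded by a verified algorithm. They rely on the
following two facts (Theorems~5 and~6 there).

\begin{theorem}
Let $M_1$ and $M_2$ be matchings over an admissible order-domain $(B,A)$, with
$M_1$ fair. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $M_2$ is fair and $\vol(M_2)=\vol(M_1)$.
\item[(b)] $\Q(M_2,\omega)=\Q(M_1,\omega)$ for every order $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a fair matching of volume $k\ge1$, and let $b$ be the least competitive
bid that trades in it. The bids before $b$ are filled and those after $b$ do
not trade. So its bid units, with multiplicity, form an initial segment of
$b_1,\dots,b_m$, necessarily $b_1,\dots,b_k$. Likewise its ask units are
$a_1,\dots,a_k$. Thus $k$ determines all traded quantities, as it trivially
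does when $k=0$, and (a) implies (b). Conversely, volume and fairness depend
only on the traded quantities, so (b) implies (a).
\end{proof}

\end{document}
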